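# Superlinear convergence of sequential quadratically constrained quadratic programming with convex subproblems and nonunique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the matrices of a convex quadratically constrained subproblem can be chosen so that the resulting iteration is locally superlinear on a nonconvex inequality constrained problem. We assume Lipschitz Hessians and the Mangasarian–Fromovitz constraint qualification. The matrices are continuous at the solution, the objective matrix is positive definite there, and rates refer to one step from every nearby point. The necessary and sufficient condition is a system of linear matrix inequalities attached to a vertex of the multiplier polytope. Whenever it holds, a quadratic rate is attainable. Positive definiteness of all reduced Hessians of the Lagrangian is necessary. It is sufficient for all problems, of all dimensions, with a given multiplier polytope if and only if that polytope is a pyramid. For simple polytopes, our condition is equivalent to a second-order condition for matrix-valued multipliers. Under the latter condition, for any polytope, a local algorithm that solves only convex subproblems converges quadratically without strict complementarity.

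**MSC:** 90C30; 90C55; 90C22; 52B11

**Keywords:** SQCQP; Convex subproblem; Nonunique multipliers; Second-order condition; Convergence

## 1. Introduction

We are concerned with the possibly nonconvex problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,m. \tag{1.1}$$

At an iterate $x$, a sequential quadratically constrained quadratic programming (SQCQP) method computes its step from

$$\begin{aligned}\min_d\ \ &\nabla f(x)^Td+\tfrac12d^TG_0d\\ \text{s.t. }\ &g_j(x)+\nabla g_j(x)^Td+\tfrac12d^TG_jd\le0,\quad j=1,\dots,m.\end{aligned}\tag{1.2}$$

If $G_0\succ0$ and all $G_j\succeq0$, this subproblem is convex and can be solved as a second-order cone program.

For convex problems, Fukushima et al. [10] obtained global and quadratic convergence. Solodov [15] added a slack variable and allowed semidefinite approximations of the Hessians. For nonconvex problems, Anitescu [1] proved superlinear convergence under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. His subproblem uses exact Hessians and is in general nonconvex.

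Tang and Jian [16] keep (1.2) convex while allowing (1.1) to be nonconvex. Their local analysis uses MFCQ, so the multipliers need not be unique. Among its hypotheses is

$$(\nabla^2g_j(x^k)-G_j^k)d^k=o(\|d^k\|)$$

for each active constraint, and likewise for $f$. Since $G_j^k\succeq0$, this excludes negative curvature of any of these functions along the limiting step directions.

Weaker conditions of Dennis–Moré type, which concern a given convergent primal–dual sequence, appear in Fernández and Solodov [7] and Fernández et al. [6]. The linear rates of several convex approximations at regular solutions are surveyed by Messerer et al. [13].

These results leave open an existence question, which to our knowledge has not been studied: *for which problems can a convex subproblem (1.2) give superlinear convergence at all?* With a unique multiplier one can move all the curvature into $G_0$, as in sequential quadratic programming (SQP). With several multipliers the subproblem selects its own multiplier, and the curvature has to be shared among the $G_j$ accordingly.

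We answer the question under MFCQ, for matrices continuous at the solution and for the one-step rates of Definition 1. The main results are as follows.

1. We characterize the superlinear choices of matrices (Theorem 3.1) and the problems that admit one (Theorem 3.2). Such problems also admit a quadratic rate.
2. The classical second-order condition (S) below is necessary. It is sufficient in all dimensions exactly when the multiplier polytope is a pyramid (Theorem 4.1). The smallest counterexample has $n=m=4$.
3. A stronger condition, stated in terms of matrix-valued multipliers, holds exactly when the problem becomes convex after a change of variables and an augmentation of the objective (Theorem 5.1). For simple polytopes it is also necessary for a superlinear rate. Under this condition suitable matrices can be computed without knowing the solution (Theorem 5.2).

Section 2 contains the basic estimates, and Section 3 the two characterizations. Section 4 compares them with the classical condition. Changes of variables and the algorithm are treated in Section 5.

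## 2. The subproblem

The following assumption is in force throughout.

**Assumption 1.** The functions $f,g_j$ have Lipschitz continuous Hessians near a KKT point $x^*$ of (1.1). MFCQ holds: there is a $\bar d$ with $\nabla g_j(x^*)^T\bar d<0$ for every active constraint.

Put $g_0=f-f(x^*)$, and call $j\in\{0,\dots,m\}$ *active* if $g_j(x^*)=0$. Let $a_j=\nabla g_j(x^*)$ and $H_j=\nabla^2g_j(x^*)$. By MFCQ,

$$\Lambda=\Big\{u\in\mathbb R^{m+1}_+:\ u_0=1,\ \sum_ju_ja_j=0,\ u_j=0\text{ for inactive }j\Big\}$$

is a polytope. We write $H(u)=\sum_{j=0}^mu_jH_j$, and similarly for other families of matrices.

Let $P$ be the set of indices $j$ with $u_j>0$ for some $u\in\Lambda$, and let $N$ consist of the other active indices. Define

$$T=\{y:a_j^Ty=0,\ j\in P\},\qquad C=\{y\in T:a_j^Ty\le0,\ j\in N\}.$$

Thus $C$ is the critical cone. Let $p=\dim T$, and let the columns of $Z$ be an orthonormal basis of $T$. The *reduced Hessian* $W(u)=Z^TH(u)Z$ lies in the space $\mathbb S^p$ of symmetric $p\times p$ matrices. The classical second-order condition used in this paper is

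**(S)** $W(u)\succ0$ for every $u\in\Lambda$.

We need two standard facts.

**(F1)** Some $u\in\Lambda$ is positive on all of $P$. By the Goldman–Tucker theorem, some $\hat y\in T$ satisfies $a_j^T\hat y<0$ for all $j\in N$. Hence $C$ spans $T$.

**(F2)** There are $\omega_0,\dots,\omega_m>0$ with $\sum_j\omega_ju_j=1$ on $\Lambda$. Indeed, $u_0-\sum_{j\ge1}u_ja_j^T\bar d$ is a positive constant on $\Lambda$, and the coefficients of inactive indices are arbitrary.

**Definition 1.** A *convex model* is a family of matrices $G_j(x)\succeq0$, $j=0,\dots,m$, defined near $x^*$ and continuous at $x^*$, with $G_0(x^*)\succ0$. Let $d(x)$ solve (1.2). The model is *superlinear* if

$$\|x+d(x)-x^*\|=o(\|x-x^*\|)\quad\text{as }x\to x^*,$$

and *quadratic* if the left-hand side is $O(\|x-x^*\|^2)$.

For given $x$, $d$ and $G_j$ we use the notation

$$e=x-x^*,\qquad t=\|e\|,\qquad z=e+d,\qquad E_j=G_j-H_j,$$

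$$q_j(d)=g_j(x)+\nabla g_j(x)^Td+\tfrac12d^TG_jd,$$

$$\psi_e(z,u)=z^TH(u)z+(z-e)^TE(u)(z-e).$$

The next two lemmas do not require continuity of the matrices.

**Lemma 2.1.** *Fix $\gamma>0$, and suppose that $0\preceq G_j\preceq\gamma^{-1}I$ for all $j$ and $G_0\succeq\gamma I$. For small $t>0$, (1.2) has a unique solution $d$ and a multiplier $u$ with $u_0=1$. Let $\hat u$ be the point of $\Lambda$ nearest to $u$. Then, with constants depending only on the problem and $\gamma$:*

(a) *$d=O(t)$, $u-\hat u=O(t)$, and $u_j=0$ for inactive $j$.*

(b) *$a_j^Tz\le O(t^2)$ for active $j$, and $a_j^Tz=O(t^2)$ if $j\in P$ or $u_j>0$. Moreover, $\sum_ju_ja_j^Tz=O(t^3)$.*

(c) *$\sum_ju_ja_j+H(\hat u)z+E(\hat u)d=O(t^2)$.*

(d) *$\psi_e(z,\hat u)\ge\psi_e(z,v)-O(t^3)$ for all $v\in\Lambda$.*

**Proof.** For active $j$ and any $d=O(t)$, Taylor expansion gives

$$\begin{aligned}q_j(d)&=a_j^Tz+\tfrac12z^TH_jz+\tfrac12d^TE_jd+O(t^3),\\ \nabla q_j(d)&=a_j+H_jz+E_jd+O(t^2).\end{aligned}\tag{2.1}$$

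Hence, for a large constant $K$ and small $t$, the vector $d'=-e+Kt^2\bar d$ is strictly feasible and $q_0(d')=O(t^2)$. So the solution $d$ and a multiplier $u$ exist. For $v\in\Lambda$,

$$O(t^2)\ge q_0(d)\ge\sum_jv_jq_j(d)\ge\tfrac\gamma2\|d\|^2-O(t)\|d\|-O(t^2).$$

Thus $d=O(t)$, and the inactive constraints remain slack. Multiplying $\sum_ju_j\nabla q_j(d)=0$ by $\bar d$ shows that $u$ is bounded. Therefore $\sum_ju_ja_j=O(t)$, and Hoffman's error bound gives $u-\hat u=O(t)$. This proves (a), and (c) follows from (2.1).

For active $j$ we have $q_j(d)\le O(t^2)$, so $a_j^Tz\le O(t^2)$. For $j\in P$, the reverse estimate follows from $\sum_iv_ia_i^Tz=0$ with $v\in\Lambda$ positive on $P$. For $j\ge1$ with $u_j>0$, it follows from $q_j(d)=0$. Consequently

$$\sum_ju_ja_j^Tz=\sum_j(u_j-\hat u_j)a_j^Tz=O(t^3),$$

which completes (b). Finally, substituting (2.1) into $\sum_ju_jq_j(d)=q_0(d)\ge\sum_jv_jq_j(d)$ gives (d). □

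**Lemma 2.2.** *In the setting of Lemma 2.1, if (S) holds, then $\|z\|=O(\delta)$, where $\delta=t^2+\|Z^TE(\hat u)d\|$.*

**Proof.** Let $\zeta=Z^Tz$. By Lemma 2.1(b), $z=Z\zeta+O(t^2)$. Multiplying (c) by $Z^T$ gives

$$\sum_{j\in N}u_jZ^Ta_j+W(\hat u)\zeta=O(\delta).\tag{2.2}$$

The inner product of (2.2) with $Z^T\hat y$ shows that $\sum_{j\in N}u_j=O(\|\zeta\|+\delta)$. Also, $a_j^TZ\zeta=O(t^2)$ whenever $u_j>0$. The inner product of (2.2) with $\zeta$, together with (S), therefore yields $\|\zeta\|^2\le O(\delta)(\|\zeta\|+\delta)$. Hence $\zeta=O(\delta)$. □

## 3. Superlinear and quadratic convergence

We first decide whether a given model is superlinear. The limiting saddle problem in the proof is of the kind used in sensitivity analysis by Shapiro [14].

**Theorem 3.1.** *Consider a convex model, and put $E_j=G_j(x^*)-H_j$. The model is superlinear if and only if, for every $e\in\mathbb R^n$, the maximum of $e^TE(u)e$ over $u\in\Lambda$ is attained at a vertex $v$ with $E(v)Z=0$.*

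**Proof.** Take any sequence $x\to x^*$ with $x\neq x^*$. By Lemma 2.1(a), along a subsequence $e/t\to\bar e$, $z/t\to\bar z$ and $\hat u\to\bar u$. Part (b) gives $\bar z\in C$, and part (d) shows that $\bar u$ maximizes $\psi_{\bar e}(\bar z,\cdot)$ on $\Lambda$. Put

$$\xi=H(\bar u)\bar z+E(\bar u)(\bar z-\bar e)=\tfrac12\nabla_z\psi_{\bar e}(\bar z,\bar u).$$

Multiplying (c) by $y\in C$ and dividing by $t$ gives $\xi^Ty\ge0$ in the limit. Multiplying (c) by $z$, dividing by $t^2$ and using (b) gives $\xi^T\bar z=0$.

For $u\in\Lambda$, the function $\psi_{\bar e}(\cdot,u)$ has Hessian $2\sum_ju_jG_j(x^*)\succ0$. Hence $(\bar z,\bar u)$ is a saddle point of $\psi_{\bar e}$ on $C\times\Lambda$, and all saddle points have the same first component.

Every unit vector occurs as $\bar e$. So the model is superlinear if and only if every $\psi_e$ has a saddle point of the form $(0,u)$. That is, for every $e$ there must be a $u$ with

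$$u\in\arg\max_{v\in\Lambda}e^TE(v)e,\qquad y^TE(u)e\le0\quad\text{for all }y\in C.\tag{3.1}$$

The condition of the theorem clearly implies this.

Conversely, assume that (3.1) is solvable for every $e$. Let $\Omega$ be the open dense set of vectors $e$ at which distinct matrices among the $E(v)$, $v$ a vertex, give distinct values $e^TE(v)e$. Fix $e\in\Omega$ and a maximizing vertex $v$. For every $e'$ near $e$ or near $-e$, each maximizer $u$ satisfies $E(u)=E(v)$.

Applying (3.1) to $e'$ and $-e'$, we get $y^TE(v)e'=0$ for all $y\in C$ and all $e'$ near $e$. Since $C$ spans $T$, it follows that $E(v)Z=0$. As there are finitely many vertices, the condition extends from $\Omega$ to $\mathbb R^n$ by continuity. □

When $\Lambda$ is a point, this is the familiar projected Hessian condition of Boggs et al. [4].

To treat existence, let $\mathcal K(\Lambda)$ be the cone of finite sums of maps $u\mapsto\ell(u)M$, where $\ell$ is affine and nonnegative on $\Lambda$ and $M\in\mathbb S^p$ is positive semidefinite. This definition applies to any polytope.

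By Farkas' lemma, the functions $\ell$ can be restricted to the constant $1$ and the functions defining the facets. These are positive at a relative interior point, so their matrix coefficients are bounded along any convergent sequence. Hence $\mathcal K(\Lambda)$ is closed.

We say that an affine map $B:\Lambda\to\mathbb S^p$ *splits* if $B-\epsilon I\in\mathcal K(\Lambda)$ for some $\epsilon>0$. By Farkas' lemma and (F2), this is equivalent to

$$B(u)=\sum_{j=0}^mu_jB_j\ \text{ on }\Lambda,\qquad B_0,\dots,B_m\succ0.\tag{3.2}$$

Consider the following two conditions.

**(V)** There are a vertex $\bar v$ of $\Lambda$ and a map $B$ that splits, such that $B\preceq W$ on $\Lambda$ and $B(\bar v)=W(\bar v)$.

**(M)** $W$ splits.

Clearly (M) $\Rightarrow$ (V) $\Rightarrow$ (S). For a fixed $\bar v$, condition (V) is a finite system of linear matrix inequalities and equations in the $B_j$, since $B\preceq W$ need only be tested at the vertices.

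**Theorem 3.2.** *The following statements are equivalent.*

(i) *Some convex model is superlinear.*

(ii) *Some convex model with constant positive definite matrices is quadratic.*

(iii) *Condition (V) holds.*

**Proof.** Obviously (ii) implies (i).

Assume (i), and let $B(u)=\sum_ju_jZ^TG_j(x^*)Z$. This map splits because $G_0(x^*)\succ0$. By Theorem 3.1, $\max_{u\in\Lambda}e^TE(u)e=0$ for every $e\in T$, which means that $B\preceq W$. The same theorem provides a vertex $\bar v$ with $E(\bar v)Z=0$, and then $B(\bar v)=W(\bar v)$. This proves (iii).

Assume (iii), and write $B$ as in (3.2). The matrices

$$H_j+Z(B_j-Z^TH_jZ)Z^T+r\omega_j(I-ZZ^T)$$

restrict to $B_j$ on $T$, so they are positive definite for large $r$. Define $G_j$ by subtracting $\epsilon I$ from those with $\bar v_j=0$ and leaving the others unchanged. Here $\epsilon>0$ is small enough to keep all $G_j\succ0$. With $\sigma(u)=\sum_{j:\bar v_j=0}u_j$, we have on $\Lambda$

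$$E(u)=Z(B(u)-W(u))Z^T+r(I-ZZ^T)-\epsilon\sigma(u)I.$$

Therefore

$$E(\bar v)Z=0,\qquad E(u)\preceq E(\bar v)-\epsilon\sigma(u)I.\tag{3.3}$$

By Theorem 3.1, $z=o(t)$, and thus $\|d\|/t\to1$.

Because $\bar v$ is a vertex, it is the only zero of $\sigma$ in $\Lambda$. Hence $\|u-\bar v\|\le K\sigma(u)$ for some $K$, first at the vertices and then, by convexity, on $\Lambda$. Lemma 2.1(d) with $v=\bar v$ and (3.3) now give, for small $t$,

$$-O(t^3)\le z^T(H(\hat u)-H(\bar v))z-\epsilon\sigma(\hat u)\|d\|^2\le-\tfrac\epsilon2\sigma(\hat u)t^2.$$

So $\hat u-\bar v=O(t)$, and $Z^TE(\hat u)d=O(t^2)$. Since (S) holds, Lemma 2.2 gives $z=O(t^2)$. □

Recall that $\Lambda$ is *simple* if each vertex lies in exactly $\dim\Lambda$ facets.

**Corollary 3.1.** *If $\Lambda$ is simple, then (V) and (M) are equivalent.*

**Proof.** Assume (V). The nonnegative affine functions $\ell_i$ defining the facets through $\bar v$ form affine coordinates with origin $\bar v$. Hence $W-B=\sum_i\ell_iD_i$ for some matrices $D_i$. Evaluation along the edges at $\bar v$ shows that $D_i\succeq0$. Thus $W$ splits. □

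**Remark 1.** (1) For an SQP subproblem, $G_j=0$ for $j\ge1$, and the map $B$ above is constant. A superlinear model then requires a vertex with $W(\bar v)\preceq W(u)$ for all $u\in\Lambda$. This can fail even when $\Lambda$ is a segment. Theorem 4.1 shows that convex quadratic constraints always succeed on a segment under (S).

(2) Suppose that the matrices also depend continuously on a multiplier estimate $v$, with $G_0(x^*,\bar u)\succ0$ for some $\bar u\in\Lambda$. Fixing $v=\bar u$ gives a convex model. So an estimate $\|z\|=o(\|x-x^*\|+\|v-\bar u\|)$ also requires (V).

(3) The necessity statements do not cover stabilized subproblems [17] or discontinuous selections of multipliers, as may occur in [8]. Nor do they exclude fast convergence of an individual sequence.

## 4. Sufficiency of the classical second-order condition

Conditions (S), (V) and (M) depend only on the pair $(\Lambda,W)$. We first note that every such pair comes from a problem.

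Take a polytope of positive dimension and scale its facet functions so that their sum is $1$. These functions identify the polytope with

$$\Big\{u\in\mathbb R^m_+:\ \sum_ju_j=1,\ \sum_ju_jb_j=0\Big\},$$

where the vectors $b_j$ span some $\mathbb R^s$. Any affine map $W$ from this set into $\mathbb S^p$ has the form $\sum_ju_jM_j$. The problem

$$\min_{(\tau,\eta,\xi)\in\mathbb R\times\mathbb R^s\times\mathbb R^p}\tau\quad\text{s.t. } b_j^T\eta+\tfrac12\xi^TM_j\xi-\tau\le0,\quad j=1,\dots,m,\tag{4.1}$$

satisfies Assumption 1 at the origin and realizes the pair.

### 4.1. The shape of the multiplier polytope

A vertex is an *apex* if it is not in the affine hull of the other vertices. In positive dimension, this means that exactly one facet misses it. A *pyramid* is a polytope with an apex. Points, segments and all other simplices are pyramids.

**Lemma 4.1.** *Let $\bar v$ be a vertex of a polytope that is not an apex. There are faces $\Psi\subset\Phi$, with $\Psi$ possibly empty, such that $\bar v\in\Phi\setminus\Psi$ and the quotient $\Phi/\Psi$ is a polygon with at least four vertices.*

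**Proof.** Let $\Phi$ be a minimal face that contains $\bar v$ and does not have it as an apex. Then $\dim\Phi\ge2$. Let $\Phi^\circ$ be a dual polytope of $\Phi$, and let $F$ be its facet corresponding to $\bar v$. By duality, it suffices to find a two-dimensional face of $\Phi^\circ$ that is neither a triangle nor contained in $F$. Suppose that there is none.

By minimality, $\bar v$ is an apex of each facet of $\Phi$ containing it. Dually, each vertex of $F$ has exactly one neighbor outside $F$.

Every edge of $F$ lies in a two-dimensional face not contained in $F$. That face is a triangle, so the two ends of the edge have the same outside neighbor. The graph of $F$ is connected, so all its vertices have the same outside neighbor $w$.

By Balinski's theorem, the graph of a $k$-dimensional polytope is $k$-connected [19]. Hence the graph of $\Phi^\circ$ stays connected when $w$ is removed, and $w$ must be the only vertex outside $F$. Dually, exactly one facet of $\Phi$ misses $\bar v$. This contradicts the choice of $\Phi$. □

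**Lemma 4.2.** *Let $\bar v$ be a vertex of a polytope $\Lambda$ that is not an apex. There is an affine map $W:\Lambda\to\mathbb S^2$, positive definite on $\Lambda$, for which no $B\in\mathcal K(\Lambda)$ satisfies both $B\preceq W$ and $B(\bar v)=W(\bar v)$.*

**Proof.** Place $\Lambda$ in a hyperplane that misses the origin, so that affine maps become linear. Take $\Phi,\Psi$ from Lemma 4.1, and let

$$\pi:\operatorname{span}\Phi\to\operatorname{span}\Phi/\operatorname{span}\Psi\cong\mathbb R^3$$

be the quotient map. The set $\pi(\Phi)$ generates a cone over a polygon with at least four vertices.

We claim that some linear isomorphism $L:\mathbb R^3\to\mathbb S^2$ maps this cone into the semidefinite cone and maps four of its extreme rays to matrices of rank one.

The polygon lies in a disc whose boundary contains three of its vertices. To see this, take the ends of an edge and a vertex from which that edge is seen under the smallest angle. The semidefinite cone in $\mathbb S^2$ is a cone over a disc. We thus obtain an isomorphism $L=\sum_{i=1}^3\lambda_iR_i$ that is semidefinite on the polygon, where the $\lambda_i$ are barycentric coordinates for the three vertices and the $R_i$ have rank one.

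Suppose that all other vertices have positive definite images. Any one of them has a negative coordinate, say $\lambda_1$. Replace $R_1$ by $\beta R_1$ and increase $\beta$ from $1$ until the image of one of the other vertices first becomes singular. The map remains an isomorphism, which proves the claim. The four matrices of rank one have distinct kernels because $L$ is injective.

Put $W_0=L\circ\pi$ on $\Phi$. Then $W_0\succeq0$ on $\Phi$, $W_0=0$ on $\Psi$, and $W_0(\bar v)\ne0$. We next show that

$$B\in\mathcal K(\Phi),\quad B\preceq W_0\text{ on }\Phi\quad\Longrightarrow\quad B=0.\tag{4.2}$$

Suppose that $\ell M$ is a nonzero term of $B$. Then $0\preceq\ell M\preceq W_0$, so $\ell$ vanishes on $\Psi$ and factors through $\pi$. Any three of the four rays are linearly independent, so $\ell$ is positive on at least two of them. Hence $M$ vanishes on two distinct lines in $\mathbb R^2$, and $M=0$. This contradiction proves (4.2).

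Extend $W_0$ affinely to $\Lambda$. Choose an affine function $h\ge0$ on $\Lambda$ that vanishes exactly on $\Phi$, scaled so that $W_0+hI\succeq0$ at every vertex. Then $W_\epsilon=W_0+(h+\epsilon)I$ is positive definite for each $\epsilon>0$.

Suppose that every $W_\epsilon$ admitted a map $B_\epsilon$ as in the statement. The restrictions of the $B_\epsilon$ to $\Phi$ would be bounded as $\epsilon\to0$. Since $\mathcal K(\Phi)$ is closed, a limit point $B$ would satisfy the hypothesis of (4.2) and $B(\bar v)=W_0(\bar v)\neq0$. This is impossible, so some $W_\epsilon$ has the required property. □

We can now say exactly for which polytopes the classical condition is enough.

**Theorem 4.1.** (i) *If $\Lambda$ is a pyramid, a quadratic convex model exists if and only if (S) holds.*

(ii) *Let $\Lambda$ be a polytope with $\nu$ vertices that is not a pyramid. For every $p\ge2\nu$, there is a problem (4.1) with multiplier polytope affinely isomorphic to $\Lambda$ that satisfies (S) and has no superlinear convex model. If $\Lambda$ is also simple, this holds for every $p\ge2$.*

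(iii) *For a given polytope $\Lambda$ and a given $p$, (S) implies (M) for all $W$ if and only if $\Lambda$ is a simplex or $p\le1$.*

**Proof.** (i) Necessity follows from Theorem 3.2. Assume (S), and choose $\epsilon>0$ with $W\succeq\epsilon I$. Let $\bar v$ be an apex, and let $\ell$ be the affine function equal to $1$ at $\bar v$ and $0$ at the other vertices. Then

$$B=\epsilon I+\ell\,(W(\bar v)-\epsilon I)$$

verifies (V), and Theorem 3.2 applies.

(iii) A simplex is a simple pyramid, so (S) implies (M) by the preceding argument and Corollary 3.1. If $p=1$, then $W-\epsilon$ is itself a nonnegative affine function for small $\epsilon$. The case $p=0$ is trivial.

Conversely, a polytope that is not a simplex has a vertex that is not an apex. The map of Lemma 4.2 is then not in $\mathcal K(\Lambda)$. For $p>2$ we append an identity block, noting that a diagonal block of a member of $\mathcal K(\Lambda)$ belongs to the corresponding cone of smaller matrices.

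(ii) Apply Lemma 4.2 at every vertex. Let $W$ be the block diagonal sum of the $\nu$ resulting maps and an identity block of order $p-2\nu$. If (V) held at a vertex $\bar v$, the block belonging to $\bar v$ would contradict Lemma 4.2. By Theorem 3.2, no convex model is superlinear. For simple $\Lambda$, use (iii) and Corollary 3.1 instead. □

**Remark 2.** As a statement about cones, part (iii) is known. It is dual to a theorem of Fritz et al. [9], which Huber and Netzer [12] proved for matrices of order two; see also Aubrun et al. [2]. The reduction to polygons through faces and quotients is taken from this line of work. Lemmas 4.1 and 4.2 carry a distinguished vertex through the reduction, which leads to pyramids in place of simplices. For a cube, (M) is the strict form of the matrix cube relaxation of Ben-Tal and Nemirovski [3].

The following example is built from the two matrices that [12] uses for the square.

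**Example 1.** For $\theta\ge0$, consider

$$\begin{aligned}\min_{x\in\mathbb R^4}\ \ &x_3+x_4+\tfrac12\|x\|^2\\ \text{s.t. }\ &\pm\tfrac\theta2(x_1^2-x_2^2)-x_3\le0,\qquad \pm\theta x_1x_2-x_4\le0.\end{aligned}$$

Assumption 1 holds at $x^*=0$. The multipliers form a square,

$$u=\Big(1,\tfrac{1+s_1}2,\tfrac{1-s_1}2,\tfrac{1+s_2}2,\tfrac{1-s_2}2\Big),\qquad s\in[-1,1]^2,$$

and

$$W=I+\theta(s_1S_1+s_2S_2),\qquad S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Thus (S) holds exactly when $\theta<1/\sqrt2$. In that case $H(u)$ is positive definite on all of $\mathbb R^4$ for every multiplier.

If $\theta<1/2$, the matrices $(1-2\theta)I$, $\theta(I\pm S_1)$ and $\theta(I\pm S_2)$ show that $W$ splits. Conversely, a representation (3.2) of $W$ requires

$$B_1-B_2=2\theta S_1,\qquad B_3-B_4=2\theta S_2,\qquad B_0+\tfrac12\sum_{j=1}^4B_j=I.$$

We have $\operatorname{tr}(B_1+B_2)\ge\langle S_1,B_1-B_2\rangle=4\theta$, and likewise for $B_3+B_4$. Taking traces in the last equation gives $\theta<1/2$.

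The square is simple. Hence for $1/2\le\theta<1/\sqrt2$ no convex model is superlinear, although the Lagrangian is strongly convex for every multiplier and strictly complementary multipliers exist.

Neither $n$ nor $m$ can be reduced. If $m\le3$, then $\Lambda$ has at most three facets and is a simplex. If $n\le3$, then either $p\le1$ or the vectors $a_j$, $j\in P$, span at most a line. In the latter case $\Lambda$ is again a simplex.

### 4.2. The condition number of the reduced Hessians

Good conditioning suffices for every polytope. The constant $1/p$ in the next proof corresponds to the dilation bound of Helton et al. [11, Theorem 1.4]. We give a direct argument.

**Theorem 4.2.** *Let $p\ge2$, and suppose that $\alpha I\preceq W\preceq\beta I$ on $\Lambda$, with $\alpha>0$. If*

$$\frac\beta\alpha<\frac{p+1}{p-1},$$

*then (M) holds, and so a quadratic convex model exists. For every $\kappa>(p+1)/(p-1)$, there is a problem (4.1) with $\beta/\alpha\le\kappa$ that has no superlinear convex model.*

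**Proof.** After scaling, $W=I+Y$ with $\max_\Lambda\|Y\|<1/p$ in the spectral norm. For a unit vector $\xi\in\mathbb R^p$, put

$$\ell_\xi=1+\Big\langle\tfrac{p+2}2\xi\xi^T-\tfrac12I,\ Y\Big\rangle .$$

The first matrix in the inner product has nuclear norm $p$. Thus $\ell_\xi\ge\epsilon$ on $\Lambda$ for some $\epsilon>0$ independent of $\xi$. For the uniform probability measure on the sphere,

$$\int\xi\xi^Td\xi=\frac Ip,\qquad \int(\xi^TY\xi)\,\xi\xi^Td\xi=\frac{2Y+(\operatorname{tr}Y)I}{p(p+2)}.$$

Hence $W-\epsilon I=p\int(\ell_\xi-\epsilon)\xi\xi^Td\xi$, which lies in the closed convex cone $\mathcal K(\Lambda)$.

For the second statement, let $Q$ be the unit ball of the spectral norm in $\mathbb S^p$. Choose a simple polytope $\Lambda$ with $Q\subset\Lambda\subset(1+\epsilon)Q$, and set $W(Y)=I+\theta Y$ with $\theta>1/p$. If $\epsilon$ and $\theta-1/p$ are small, then $\beta/\alpha\le\kappa$.

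If a superlinear convex model existed, Theorem 3.2 and Corollary 3.1 would give

$$I+\theta Y=\sum_i(c_i+\langle A_i,Y\rangle)M_i,\qquad M_i\succeq0,$$

with coefficients nonnegative on $Q$. So the nuclear norm of $A_i$ is at most $c_i$, and $\sum_ic_iM_i=I$.

The trace of the operator $Y\mapsto\theta Y$ gives $\sum_i\langle A_i,M_i\rangle=\theta p(p+1)/2$. Its value at $I$ gives $\sum_i\operatorname{tr}A_i\operatorname{tr}M_i=\theta p$. Since $\|2M_i-(\operatorname{tr}M_i)I\|\le\operatorname{tr}M_i$, we obtain

$$\theta p^2=\sum_i\langle A_i,2M_i-(\operatorname{tr}M_i)I\rangle\le\sum_ic_i\operatorname{tr}M_i=p.$$

This contradicts $\theta>1/p$. □

## 5. Extension to changes of variables and computable matrices

### 5.1. Matrix multipliers and changes of variables

A *matrix multiplier* is a family of positive semidefinite matrices $X_j\in\mathbb S^p$, $j\in P$, such that

$$\sum_{j\in P}a_j\otimes X_j=0.$$

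Condition (S) is statement (b) below, restricted to the families $X_j=u_j\zeta\zeta^T$ with $u\in\Lambda$. Matrices of the form used in (c) occur in Craven's study of local invexity [5].

Put $\Pi=\sum_{i\in P\setminus\{0\}}a_ia_i^T$. Since $a_0$ is a linear combination of the vectors in this sum, the kernel of $\Pi$ is $T$.

**Theorem 5.1.** *The following statements are equivalent.*

(a) *Condition (M) holds.*

(b) *$\sum_{j\in P}\langle Z^TH_jZ,X_j\rangle>0$ for every nonzero matrix multiplier.*

(c) *There are $r\ge0$ and a linear map $\Gamma:\mathbb R^n\to\mathbb S^n$ such that $H_0+\Gamma(a_0)+r\Pi\succ0$ and $H_j+\Gamma(a_j)\succ0$ for all active $j\ge1$.*

(d) *There are $r\ge0$ and a local $C^2$ change of variables near $x^*$ after which $f+\frac r2\sum_{i\in P\setminus\{0\}}g_i^2$ is strongly convex and all active constraint functions are convex.*

**Proof.** (a) $\Rightarrow$ (c). Write $W$ as in (3.2). Since some multiplier is positive on $P$, the set $\Lambda$ spans the space of linear relations among the $a_j$, $j\in P$. The matrices $B_j-Z^TH_jZ$ satisfy all these relations. Hence they equal $\Gamma_0(a_j)$, $j\in P$, for a linear map $\Gamma_0:\mathbb R^n\to\mathbb S^p$. Set

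$$\Gamma(a)=Z\Gamma_0(a)Z^T-s(a^T\bar d)\Pi-s'(a^T\hat y)I.$$

For $j\in P$ the last term vanishes, and $H_j+\Gamma(a_j)$ restricts to $B_j$ on $T$. A large $s$ therefore gives the required inequality for $j\in P\setminus\{0\}$. A large $s'$ then gives it for $j\in N$, and a large $r$ gives it for $j=0$.

(c) $\Rightarrow$ (b). Restrict the matrices in (c) to $T$, pair them with the $X_j$, and sum over $P$. The terms containing $\Gamma$ cancel.

(b) $\Rightarrow$ (a). Let $\mathcal L$ be the space of families $(\Gamma_0(a_j))_{j\in P}$, where $\Gamma_0:\mathbb R^n\to\mathbb S^p$ is linear. Its orthogonal complement is defined by $\sum_ja_j\otimes X_j=0$. If $(Z^TH_jZ)_{j\in P}+\mathcal L$ contained no positive definite family, separation would produce a nonzero matrix multiplier violating (b). So it contains such a family. This family, completed by $B_j=I$ for $j\notin P$, represents $W$ as in (3.2).

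(c) $\Rightarrow$ (d). Define the vector $\Gamma^*[y]$ by $a^T\Gamma^*[y]=y^T\Gamma(a)y$ for all $a$. Substitute $x=x^*+y+\frac12\Gamma^*[y]$. The Hessians at $y=0$ of the functions in (d) are the matrices in (c).

(d) $\Rightarrow$ (a). Write the substitution as $x=\phi(y)$. After an affine change we may assume that $\phi(0)=x^*$ and $\phi'(0)=I$. Put $\Gamma(a)=\nabla^2(a^T\phi)(0)$. For active $j$, the matrices $Z^T(H_j+\Gamma(a_j))Z$ are positive semidefinite, and the one with $j=0$ is positive definite. Their combination with weights $u\in\Lambda$ is $W(u)$, so $W$ splits. □

In particular, Example 1 cannot be made convex in the sense of (d) when $\theta\ge1/2$.

### 5.2. A local algorithm

The matrices in Theorem 3.2 were built from data at $x^*$. Under (M), suitable matrices can be computed at the current iterate. The variables $w_i$ below replace an explicit identification of $P$, such as that of Wright [18].

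**Algorithm A.** Given $x$, perform the following steps.

*Step 1.* Solve (1.2) with $G_0=I$ and $G_j=0$ for $j\ge1$. Let $\rho$ be the norm of its solution. If $\rho=0$, stop.

*Step 2.* Put $\mu_0=0$ and $\mu_j=|g_j(x)|$ for $j\ge1$. With all derivatives evaluated at $x$, minimize $c>0$ over $c$, $w\in\mathbb R^{m+1}$ and linear maps $\Gamma:\mathbb R^n\to\mathbb S^n$, subject to

$$\|\Gamma\|_F\le c,\qquad 0\le w_i\le c,\qquad \Big\|\sum_iw_i\nabla g_i\Big\|+\sum_iw_i\mu_i\le c\rho,\tag{5.1}$$

$$G_j:=\nabla^2g_j+\Gamma(\nabla g_j)+\sum_iw_i\nabla g_i\nabla g_i^T+c(\rho+\mu_j)I\succeq c^{-1}I,\quad j=0,\dots,m.\tag{5.2}$$

*Step 3.* Solve (1.2) with these matrices to obtain $d$.

*Step 4.* Set $x^+=x+d+\frac12\Gamma^*[d]$, and repeat from $x^+$.

Step 2 is a semidefinite program. It is feasible, with $\Gamma=0$, $w=0$ and $c$ large, and its minimum is attained by compactness.

**Theorem 5.2.** *Suppose that (M) holds. Then Algorithm A is well defined near $x^*$, and*

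$$\|x^+-x^*\|=O(\|x-x^*\|^2).$$

*Moreover, let $F_r=g_0+r\sum_{j\ge1}\max\{0,g_j\}$, where $r>u_j$ for all $u\in\Lambda$ and $j\ge1$. For every $\eta\in(0,1)$ and all $x\ne x^*$ close enough to $x^*$,*

$$F_r(x)-F_r(x^+)\ge\eta\,(F_r(x)-q_0(d))>0.\tag{5.3}$$

**Proof.** Lemma 2.1 applies to Step 1 and gives $\rho=O(t)$. We also have $t=O(\rho)$. Otherwise, the limiting argument in Theorem 3.1 would give a unit vector $\bar z=\bar e\in C$ with $0=\xi^T\bar z=\bar e^TH(\bar u)\bar e$, contrary to (S).

Take $\Gamma$ from Theorem 5.1(c), and let $w$ be a large fixed multiple of a multiplier that is positive on $P$. The last left-hand side in (5.1) is $O(t)=O(\rho)$. For active $j$, the first three terms in (5.2) have a uniformly positive definite sum near $x^*$. For inactive $j$, the number $\mu_j$ is bounded away from zero. Thus one fixed $c$ is feasible for all $x\neq x^*$ near $x^*$.

It follows that the computed $c$, $\Gamma$ and $w$ are bounded, and Lemma 2.1 applies to Step 3. By (5.1) and Hoffman's bound, the computed $w$ is within $O(t)$ of the cone

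$$\Big\{w\ge0:\ \sum_iw_ia_i=0,\ w_i=0\text{ for inactive }i\Big\}.$$

By MFCQ this cone is generated by $\Lambda$, so $w_i=O(t)$ for $i\notin P$. In addition, $\nabla g_i(x)^TZ=O(t)$ for $i\in P$, $\sum_j\hat u_j\nabla g_j(x)=O(t)$, and $\rho+\mu_j=O(t)$ for active $j$.

Substituting these estimates into (5.2) gives $E(\hat u)Z=O(t)$. Lemma 2.2 yields $z=O(t^2)$. Since $\Gamma^*[d]=O(t^2)$, the first claim follows.

For every $j$, Taylor expansion and (5.2) give

$$\begin{aligned}g_j(x^+)&=g_j(x)+\nabla g_j^Td+\tfrac12d^T\big(\nabla^2g_j+\Gamma(\nabla g_j)\big)d+O(\|d\|^3)\\&\le q_j(d)+O(\|d\|^3).\end{aligned}$$

Hence $F_r(x^+)\le q_0(d)+O(\|d\|^3)$. For small $t$, the multiplier $u$ of Step 3 satisfies $u_j\le r$ for $j\ge1$. Its KKT conditions then give

$$F_r(x)\ge\sum_ju_jq_j(0)=q_0(d)+\tfrac12d^TG(u)d\ge q_0(d)+\frac{\|d\|^2}{2c}.$$

Since $c$ is bounded and $\|d\|/t\to1$, these two inequalities prove (5.3). □

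Inequality (5.3) says that the full step achieves any prescribed fraction $\eta<1$ of the predicted reduction. So the Maratos effect does not occur for this penalty function, and Step 4 requires no additional function values.

## 6. Concluding remarks

Under Assumption 1, condition (V) is necessary and sufficient for a convex model to be superlinear, and it then allows a quadratic rate. It reduces to the classical condition (S) on pyramids and to the matrix multiplier condition (M) on simple polytopes. The three conditions are distinct. Example 1 separates (S) from (V), and by Theorem 4.1 a pyramid over a square separates (V) from (M).

Two questions remain: (i) whether $p=2$ suffices in Theorem 4.1(ii) for every polytope that is not a pyramid; (ii) how to compute suitable matrices from the current iterate when only (V) holds. Our analysis of Algorithm A is local, and we have not tested it numerically.
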